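# SIMULATING GAUGES BY NETWORKS IN MINISUM MULTIFACILITY LOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a minisum multifacility location problem, a network of new facilities attached at only two nodes acts like a single edge with a new gauge. For every finite set of gauges on $\mathbb R^N$, the gauges which can be simulated in this way to any prescribed accuracy are characterized. For all other gauges, a formula for the best possible comparison factor is given. In the plane, the gauge of an equilateral triangle centered at the origin simulates exactly the gauges which share its symmetries, among them the Euclidean norm. The planar rectilinear and Chebyshev norms together simulate every planar $\ell_p$-norm. Every finite family of gauges can be simulated by two suitably chosen gauges, and every finite family of norms by three norms. For $N\ge2$ neither number can be lowered.

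**Keywords:** Multifacility location problem, mixed gauges, comparison factors, two-terminal networks.

In a location problem with mixed gauges, every edge $e=(v,w)$ of a directed graph has a weight $\omega_e$ and its own gauge $\gamma_e$. Some nodes have fixed locations, and the others are placed so as to minimize $\sum_e\omega_e\gamma_e(x_v-x_w)$. In his study of coincidences in this model, Fliege [5] merges two edges joining the same facilities into one edge with a new gauge. The same can be done with any subgraph of new facilities which meets the rest of the graph in two nodes. This paper asks the reverse question: which gauges can be produced in this way from given ones, and how many different gauges does the model really need?

## 1 Preliminaries

### 1.1 Gauges

A *gauge* is a convex, positively homogeneous function $\gamma:\mathbb R^N\to\mathbb R$ which is positive outside the origin. Put $\overline\gamma(x):=\gamma(-x)$. Any two gauges satisfy $\alpha\gamma_1\le\gamma_2\le\beta\gamma_1$ for suitable $\alpha,\beta>0$, which are called *comparison factors* [5].

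The $p$-norm is denoted by $\ell_p$, the unit vectors by $e_1,\dots,e_N$ and their sum by $\mathbf 1$. All matrices are real $N\times N$ matrices, and $\|T\|$ is the sum of the absolute values of the entries of $T$.

### 1.2 Networks

Throughout, $\mathcal P$ is a finite nonempty set of gauges on $\mathbb R^N$.

**Definition 1.1 (Effective Gauges)** *A* network over $\mathcal P$ *is a finite, weakly connected directed multigraph $G$ with two distinct* terminals *$a,b$, in which every edge $e$ has a weight $\omega_e>0$ and a gauge $\nu_e\in\mathcal P$. Its* effective gauge *is*

$$\gamma_G(z):=\min\Big\{\sum_{e=(v,w)}\omega_e\nu_e(y_v-y_w)\ \Big|\ y_a-y_b=z\Big\},$$

*where $y$ runs through all placements of the nodes in $\mathbb R^N$.*

With $y_b=0$, the sum is a gauge in the remaining variables. Hence the minimum exists and $\gamma_G$ is a gauge.

Exchanging the terminals gives $\overline{\gamma_G}$. Connecting two networks in parallel adds their gauges. Connecting them in series gives the infimal convolution, whose unit ball is the convex hull of the two unit balls. Networks built from single edges by these operations are called *series-parallel*. For quadratic forms, the corresponding calculus is due to Anderson and Duffin [1].

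## 2 Formulation of the Problem

**Definition 2.1 (Simulation)** *For a gauge $\gamma$ let*

$$\beta(\gamma,\mathcal P):=\inf\{\beta\mid \gamma\le\gamma_G\le\beta\gamma\text{ for some network }G\text{ over }\mathcal P\}.$$

*The set $\mathcal P$* simulates *$\gamma$ if $\beta(\gamma,\mathcal P)=1$.*

The network may depend on the required accuracy, and its size is not restricted.

**Remark 2.2** Suppose that $\mathcal P$ simulates all gauges of a location problem. Replace every edge by a suitable network, whose inner nodes become auxiliary new facilities. The enlarged problem uses only gauges from $\mathcal P$. Minimizing over the auxiliary facilities returns the original problem with gauges $\tilde\gamma_e$, where $\gamma_e\le\tilde\gamma_e\le(1+\varepsilon)\gamma_e$. The attraction condition [5, (5)] is an inequality between two sums of gauges. Wherever it is strict outside the origin, it therefore remains valid for small $\varepsilon$.

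Series and parallel connections alone produce few new gauges, as the next example shows.

**Example 2.3** Let $\mathcal P=\{\ell_1,\ell_\infty\}$, and let $x_1^*\ge\dots\ge x_N^*$ be the numbers $|x_i|$ in decreasing order. For a concave nondecreasing $\varphi$ with $\varphi(0)=0<\varphi(1)$, the norm

$$\Lambda_\varphi(x):=\sum_{k}(\varphi(k)-\varphi(k-1))\,x_k^*$$

has the polar ball $\{f\mid f_1^*+\dots+f_k^*\le\varphi(k)\text{ for all }k\}$. Both $\ell_1$ and $\ell_\infty$ are of this form. A parallel connection adds the functions $\varphi$. A series connection intersects the polar balls and thus takes the minimum of these functions. So every series-parallel network gives some $\Lambda_\varphi$. In the plane these are the nonnegative combinations of $\ell_1$ and $\ell_\infty$, i.e. the one-infinity norms of Ward and Wendell [10].

Now let $1<p<\infty$ and $\ell_p\le\Lambda_\varphi\le\beta\ell_p$. Then $\varphi(k)\ge k^{1/p}$, and summation by parts gives $\Lambda_\varphi(x)\ge\frac1p\sum_kk^{1/p-1}x_k^*$. With $x_k=k^{-1/p}$ it follows that

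$$\beta\ge\tfrac1p(\ln N)^{1-1/p}.\tag{1}$$

**Example 2.4** Let $N=2$ and take four nodes $a,b,u,v$. The edges $av$ and $ub$ carry $4\ell_1$, the edges $au$ and $vb$ carry $6\ell_\infty$, and the edge $uv$ carries $\ell_1$.

The orthogonal projection onto an axis or a diagonal increases neither norm. For $z$ on such a line the problem is therefore one-dimensional, and it is solved by a minimum cut. This gives $\gamma_G(1,0)=9$ and $\gamma_G(1,1)=14$. On the other hand, $y_b=0$, $y_u=(1,0)$, $y_v=(1,1)$ shows that $\gamma_G(2,1)\le21<9+14$. Hence $\gamma_G$ is not a one-infinity norm.

## 3 A Condition for Simulation

**Definition 3.1 (Contraction Systems)** *A finite family $(T_j)$ of matrices is a* contraction system *for a gauge $\nu$ if*

$$\sum_j\nu(T_jx)\le\nu(x)\quad\text{for all }x\in\mathbb R^N.\tag{2}$$

*It is a contraction system for $\mathcal P$ if (2) holds for all $\nu\in\mathcal P$. Let $\rho(\gamma,\mathcal P)$ be the least $\rho$ such that $\sum_j\gamma(T_jx)\le\rho\gamma(x)$ holds for all $x$ and all contraction systems for $\mathcal P$.*

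The identity matrix shows that $\rho\ge1$, and comparison factors show that $\rho$ is finite.

**Theorem 3.2** *For every gauge $\gamma$ one has $\beta(\gamma,\mathcal P)=\rho(\gamma,\mathcal P)$. In particular, $\mathcal P$ simulates $\gamma$ if and only if every contraction system for $\mathcal P$ is a contraction system for $\gamma$.*

The networks in the proof are built from the following objects.

**Definition 3.3 (Majorants)** *A* majorant of $\gamma$ at $x$ *is a finite sum*

$$P(T)=\sum_l\lambda_l\nu_l(Tu_l)\qquad(\lambda_l\ge0,\ \nu_l\in\mathcal P,\ u_l\in\mathbb R^N)$$

*with $\gamma(Tx)\le P(T)$ for all matrices $T$.*

In the next two lemmas, $\rho:=\rho(\gamma,\mathcal P)$, and $\nu_*$ is a fixed element of $\mathcal P$.

**Lemma 3.4** *Let $\gamma(x)=1$ and $\varepsilon>0$. Then $\gamma$ has a majorant at $x$ with $P(I)\le\rho+\varepsilon$ and all $u_l\in\mathbb Z^N$.*

**Proof:** Let $\Sigma:=\{(\nu,u)\mid\nu\in\mathcal P,\ \nu(u)=1\}$ be the disjoint union of the unit spheres, a compact space. The functions

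$$\phi(\nu,u)=\sum_j\nu(T_ju)\qquad\text{with}\qquad\sum_j\gamma(T_jx)=1$$

form a convex set $K\subseteq C(\Sigma)$. If such a function has the maximum $m$, then $m>0$ and $(T_j/m)$ is a contraction system for $\mathcal P$. Hence $m\ge1/\rho$.

Thus $K$ does not meet the open convex set $U:=\{\phi\in C(\Sigma)\mid\max\phi<1/\rho\}$, and a nonzero measure $\mu$ separates the two sets. Its integrals are bounded above on $U$, so it is nonnegative and can be normalized to a probability measure. Then $\int\phi\,d\mu\ge1/\rho$ on $K$. For families consisting of one matrix, this says that

$$\gamma(Tx)\le\rho\int_\Sigma\nu(Tu)\,d\mu(\nu,u)\quad\text{for all }T.$$

Divide $\Sigma$ into finitely many Borel sets $\Sigma_l$, each lying in the sphere of one gauge $\nu_l$ and within distance $\delta$ of a rational vector $u_l$. On $\Sigma_l$ one has

$$|\nu_l(Tu)-\nu_l(Tu_l)|\le C\delta\sum_i\nu_*(Te_i),$$

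where $C$ depends only on $\mathcal P$. Therefore

$$P(T):=\rho\sum_l\mu(\Sigma_l)\,\nu_l(Tu_l)+\rho C\delta\sum_i\nu_*(Te_i)$$

is a majorant with $P(I)\le\rho+O(\delta)$. Finally, the denominators of the $u_l$ can be moved into the coefficients. □

**Lemma 3.5** *Let $\gamma(x)=1$ and $\varepsilon>0$. Then there is a network $G$ over $\mathcal P$ with $\gamma_G\ge\gamma$ on $\mathbb R^N$ and $\gamma_G(x)\le\rho+2\varepsilon$.*

**Proof:** Choose coordinates with $x=e_1$, and then take $P$ from Lemma 3.4. The nodes of $G$ will be points of $\mathbb Z^N$. For a large integer $n$ put

$$Q:=\{0,\dots,n^2-1\}\times\{0,\dots,n-1\}^{N-1},\qquad F:=\{v\in Q\mid v_1=0\},$$

and let $a:=n^2e_1$ and $b:=0$. All implied constants below are independent of $n$.

For a placement $y$ of the lattice points define $S(u):=\sum_{v\in Q}(y_{v+u}-y_v)$, and let $T$ be the matrix with the columns $S(e_i)$. One has

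$$S(u+e_i)-S(u)-S(e_i)=\sum_{v\in Q+u}(y_{v+e_i}-y_v)-\sum_{v\in Q}(y_{v+e_i}-y_v).$$

For fixed $u$, only $O(|Q|/n)$ terms on the right survive cancellation. Adding these identities with the appropriate signs along a lattice path from $0$ to $u_l$ gives

$$Tu_l=\sum_{v\in Q}(y_{v+u_l}-y_v)+\sum_{(v,w)\in R_l}(y_v-y_w).\tag{3}$$

Here $R_l$ is a list of $O(|Q|/n)$ ordered pairs of lattice neighbours, and it does not depend on $y$. Moreover, the sum $S(e_1)$ telescopes, so that

$$|F|\,(y_a-y_b)=Te_1+\sum_{v\in F}\big((y_a-y_{v+a})+(y_v-y_b)\big).\tag{4}$$

Choose $\kappa$ with $\gamma\le\kappa\nu_*$. Apply $\gamma$ to (4), use $\gamma(Te_1)\le P(T)$ and insert (3). The triangle inequality yields

$$\begin{aligned}|F|\,\gamma(y_a-y_b)\le{}&\sum_l\lambda_l\sum_{v\in Q}\nu_l(y_{v+u_l}-y_v)+\sum_l\lambda_l\sum_{(v,w)\in R_l}\nu_l(y_v-y_w)\\&+\kappa\sum_{v\in F}\big(\nu_*(y_a-y_{v+a})+\nu_*(y_v-y_b)\big).\end{aligned}\tag{5}$$

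Divide by $|F|$ and regard every term on the right as a weighted edge, omitting the terms which vanish identically. Since (5) holds for all $y$, the nodes $a$ and $b$ lie in the same component $G$, and $\gamma_G\ge\gamma$.

The placement $y_v:=v/n^2$ has $y_a-y_b=x$. For this placement the first sum in (5) equals $|F|\,P(I)$, and the other two are $O(|F|/n)$. Hence $\gamma_G(x)\le P(I)+O(1/n)$. □

**Proof of Theorem 3.2:** Let $(T_j)$ be a contraction system for $\mathcal P$, and let $y$ be an optimal placement for $\gamma_G(x)$. The placement $(T_jy_v)_v$ is feasible for $\gamma_G(T_jx)$. Applying (2) on every edge shows that $\sum_j\gamma_G(T_jx)\le\gamma_G(x)$. If $\gamma\le\gamma_G\le\beta\gamma$, it follows that $\sum_j\gamma(T_jx)\le\beta\gamma(x)$. This proves $\rho(\gamma,\mathcal P)\le\beta(\gamma,\mathcal P)$.

Conversely, choose a finite subset $X$ of the unit sphere of $\gamma$ such that $(1+\varepsilon)\operatorname{conv}X$ contains the unit ball. For every $x\in X$ take the network of Lemma 3.5, and connect all these networks in series. The resulting network $G$ satisfies $\gamma_G\ge\gamma$ by the triangle inequality, and $\gamma_G\le\rho+2\varepsilon$ on $X$. By convexity, $\gamma_G\le(1+\varepsilon)(\rho+2\varepsilon)\gamma$. □

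The closest earlier results concern valued constraint satisfaction. There, the cost functions expressible with auxiliary variables are described by weighted families of operations, also by means of a separation argument. See Cohen et al. [4] and Fulla and Živný [6] for finite domains, and Schneider and Viola [9] for infinite ones. Those operations are arbitrary maps in any number of arguments. Theorem 3.2 needs only linear maps in one argument, which makes the explicit solutions below possible, and it also gives the best factor when simulation fails. The device of linearizing a map by averaging its differences is used by Lindenstrauss [7].

**Remark 3.6** A majorant at $x$ gives $\sum_j\gamma(T_jx)\le P(I)$ for every contraction system for $\mathcal P$. To prove that $\gamma$ is simulated, it thus suffices to find for every $x$ a majorant with $P(I)=\gamma(x)$. If the space of matrices is covered by pointed polyhedral cones on which $P$ is linear, then $\gamma(Tx)\le P(T)$ need only be checked on their extreme rays.

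A linear symmetry of all gauges in $\mathcal P$ is by itself a contraction system, and so is its inverse. Hence it is a symmetry of every simulated gauge. For a gauge with these symmetries, one point $x$ from each orbit suffices.

## 4 Simulation by Polyhedral Gauges

A single norm simulates only its own multiples, since any unit vector can be mapped to any other by a contraction of rank one. A single asymmetric gauge can do much more.

**Theorem 4.1** *Let $\tau$ be the gauge of an equilateral triangle in $\mathbb R^2$ with center $0$. Then $\{\tau\}$ simulates exactly the gauges which are invariant under the six symmetries of the triangle. In particular, it simulates the Euclidean norm.*

**Proof:** The invariance is necessary by Remark 3.6. Let $\gamma$ be invariant, and let $v_1,v_2,v_3$ be the vertices of the triangle. Then $v_1+v_2+v_3=0$, $\tau(v_k)=1$ and $\tau(-v_k)=2$. By symmetry and homogeneity it suffices to treat $x=sv_2+v_3$ with $0\le s\le1$.

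Put $A:=\gamma(v_k)$, $B:=\gamma(-v_k)$ and $g:=\gamma(x)$. The triangle inequality gives $A\le2B$ and $B\le2A$. Applied to

$$(2-s)v_3=x+(sv_1+v_3),\qquad-(1+s)v_1=x+(v_2+sv_3),$$
$$v_3=x-sv_2,\qquad-v_1=x+(1-s)v_2,$$

it also gives

$$2g\ge(2-s)A,\quad2g\ge(1+s)B,\quad g\ge A-sB,\quad g\ge B-(1-s)A.\tag{6}$$

Define $P(T):=\sum_i\lambda_i\tau(Tv_i)$ with

$$\lambda_1:=\frac{2A-B}3,\qquad\lambda_2:=g-\frac{A+B}3,\qquad\lambda_3:=\frac{2B-A}3.$$

These numbers are nonnegative; for $\lambda_2$, add the first and the last inequality of (6). Their sum is $P(I)=g$.

The function $P$ is linear as long as every $Tv_i$ stays in one of the three sectors spanned by two vertices. This defines pointed cones in the four-dimensional space of matrices. On an extreme ray at least three of the defining inequalities are active. A nonzero $Tv_i$ has at most one active inequality, and it has one only if it is a positive multiple of a vertex. Since $\sum_iTv_i=0$, two cases remain, up to a positive factor.

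1. No $Tv_i$ vanishes. Then $T$ permutes the vertices, and $P(T)=g=\gamma(Tx)$.

2. One has $Tv_i=v_k$ and $Tv_j=-v_k$, and the third vertex is mapped to $0$. Then $P(T)=\lambda_i+2\lambda_j$, and the values are as follows.

| $(i,j)$ | $(3,1)$ | $(1,3)$ | $(3,2)$ | $(1,2)$ | $(2,3)$ | $(2,1)$ |
|---|---|---|---|---|---|---|
| $P(T)$ | $A$ | $B$ | $2g-A$ | $2g-B$ | $g+B-A$ | $g+A-B$ |
| $\gamma(Tx)$ | $A$ | $B$ | $(1-s)A$ | $sB$ | $(1-s)B$ | $sA$ |

By (6), $P$ is a majorant, and Remark 3.6 applies. □

For the rectilinear and the Chebyshev norm, symmetry is not sufficient. One further inequality is needed.

**Theorem 4.2** *A gauge $\gamma$ on $\mathbb R^2$ is simulated by $\{\ell_1,\ell_\infty\}$ if and only if it is invariant under the eight symmetries of the square $[-1,1]^2$ and satisfies*

$$5\gamma(c,s)\ge(3c-s)\,\gamma(1,0)+(c+2s)\,\gamma(1,1)\quad\text{for all }c\ge s\ge0.\tag{7}$$

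**Proof:** Again the invariance is necessary. Let $\gamma$ be invariant and put $A:=\gamma(1,0)$, $B:=\gamma(1,1)$. The four maps

$$T_1x=\tfrac25x_1e_1,\quad T_2x=\tfrac15(x_1-x_2)e_1,\quad T_3x=\tfrac15x_2\mathbf 1,\quad T_4x=\tfrac15(x_1+x_2)\mathbf 1$$

satisfy

$$5\sum_j\gamma(T_jx)=A\,(2|x_1|+|x_1-x_2|)+B\,(|x_2|+|x_1+x_2|).$$

For $\gamma=\ell_1$ and for $\gamma=\ell_\infty$, the right side equals $5$ at all vertices of the respective unit ball. So $(T_j)$ is a contraction system for both norms, and (7) is necessary.

Now assume (7). Let $x=(c,s)$ with $c\ge s\ge0$, and put $g:=\gamma(x)$. Symmetry and convexity give

$$A\le B\le2A,\qquad Ac\le g,\qquad B(c+s)\le2g,\qquad g\le A(c-s)+Bs.\tag{8}$$

A majorant will be found in the form

$$P(T)=\lambda_1\ell_1(Te_1)+\lambda_2\ell_1(Te_2)+\lambda_3\ell_\infty(T(e_1+e_2))+\lambda_4\ell_\infty(T(e_1-e_2))$$

with $\lambda_i\ge0$ and $\sum_i\lambda_i=g$. In the coordinates

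$$T=\begin{pmatrix}\xi_1+\eta_1&\eta_2-\xi_2\\\xi_2+\eta_2&\xi_1-\eta_1\end{pmatrix},$$

$P$ is a combination of the eight functions $|\xi_i\pm\eta_j|$. A matrix on an extreme ray of the corresponding cones is determined, up to a factor, by those equations $\xi_i=\pm\eta_j$ which it satisfies. Its nonzero coordinates have the same modulus, since coordinates of different moduli could be rescaled independently. There are two cases.

1. One has $\xi=0$ or $\eta=0$. Then only one coordinate is nonzero, because otherwise none of the equations holds. So $T$ is a multiple of a symmetry of the square, and $P(T)=\gamma(Tx)$.

2. One has $\xi\ne0$ and $\eta\ne0$. A single vanishing coordinate would occur in none of the valid equations. So either all four coordinates are nonzero, or exactly one $\xi_i$ and one $\eta_j$ are. Then $\det T=\ell_2(\xi)^2-\ell_2(\eta)^2=0$, and the nonzero entries of $T$ have equal moduli. Hence $T$ is a multiple of $zf^\top$ with $z,f\in\{0,\pm1\}^2$.

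For the matrices of the second case, the conditions $P(T)\ge\gamma(Tx)$ read

$$\begin{aligned}g-\lambda_2&\ge Ac,&g+\lambda_1-\lambda_2&\ge Bc,\\g-\lambda_1&\ge As,&g-\lambda_1+\lambda_2&\ge Bs,\\g+\lambda_3-\lambda_4&\ge A(c+s),\qquad&2(g-\lambda_4)&\ge B(c+s),\\g-\lambda_3+\lambda_4&\ge A(c-s),&2(g-\lambda_3)&\ge B(c-s).\end{aligned}\tag{9}$$

By (8), the system (9) has the nonnegative solution

$$\lambda':=(Bc-g,\ 0,\ A(c+s)-g,\ 0),$$

whose sum is at most $g$. Again by (8), it has the nonnegative solution $\lambda''$ given by

$$\lambda_2'':=g-Ac,\qquad\lambda_1'':=\lambda_2''+g-Bs,$$
$$\lambda_4'':=g-\tfrac12B(c+s),\qquad\lambda_3'':=\lambda_4''+g-A(c-s).$$

The sum of $\lambda''$ is $6g-A(3c-s)-B(c+2s)$, which is at least $g$ by (7). Thus a convex combination of $\lambda'$ and $\lambda''$ solves (9) and has the sum $g$. □

**Corollary 4.3** *In the plane, $\{\ell_1,\ell_\infty\}$ simulates $\ell_p$ for all $1\le p\le\infty$.*

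**Proof:** Put $\theta:=1/p$. Hölder's inequality gives $3+2^\theta\le5^\theta4^{1-\theta}$. Also, $2^{1+\theta}\le2\cdot5^{\theta/2}\le1+5^\theta$. So the right side of (7) is

$$(3+2^\theta)c+(2^{1+\theta}-1)s\le5^\theta(4^{1-\theta}c+s)\le5\,\ell_p(c,s),$$

by Hölder's inequality again. □

**Example 4.4** The norm $\max\{2\ell_1,3\ell_\infty\}$ has all symmetries of the square. At $(c,s)=(2,1)$ the left side of (7) is $30$ and the right side is $31$. So the maximum of two simulated norms need not be simulated.

In higher dimensions, general networks over $\{\ell_1,\ell_\infty\}$ approximate $\ell_p$ within a factor which does not depend on $N$. By (1), series-parallel networks cannot do this.

**Theorem 4.5** *For all $N$ and $1<p<\infty$ one has $\beta(\ell_p,\{\ell_1,\ell_\infty\})\le(\pi/2)^{1-1/p}$.*

**Proof:** Let $(T_j)$ be a contraction system for $\ell_1$ and $\ell_\infty$. Every complex number satisfies $|w|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{it}w)|\,dt$. Using this in each coordinate, one obtains for all $z\in\mathbb C^N$

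$$\sum_j\ell_1(T_jz)\le\ell_1(z),\qquad\sum_j\ell_\infty(T_jz)\le\frac\pi2\,\ell_\infty(z).$$

The rest is Thorin's argument [3, Section 1.1]. Let $1/p+1/q=1$, and take real vectors with $\ell_p(x)=1$ and $\ell_q(f_j)=1$. Define $x(\zeta)$ and $f_j(\zeta)$ by the coordinates $\operatorname{sgn}(x_k)|x_k|^{p\zeta}$ and $\operatorname{sgn}(f_{jk})|f_{jk}|^{q(1-\zeta)}$, where zero coordinates stay zero. The entire function

$$h(\zeta):=\sum_jf_j(\zeta)^\top T_jx(\zeta)$$

is bounded for $0\le\operatorname{Re}\zeta\le1$. Its modulus is at most $\pi/2$ for $\operatorname{Re}\zeta=0$ and at most $1$ for $\operatorname{Re}\zeta=1$. The three lines theorem gives $|h(1/p)|\le(\pi/2)^{1-1/p}$. Maximizing over the $f_j$ bounds $\sum_j\ell_p(T_jx)$ by the same number, and Theorem 3.2 applies. □

The exact factor for $N\ge3$ is not determined here. Polyhedral approximations of the Euclidean norm with auxiliary variables are well known from Ben-Tal and Nemirovski [2]. These are general linear programs, whereas the approximations above are themselves location problems with the prescribed gauges.

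## 5 The Number of Gauges Needed

After rescaling, the members of any finite family of gauges satisfy

$$\ell_\infty\le\gamma\le R\,\ell_1\tag{10}$$

with a common $R\ge1$. Put $M:=11N^2R$ and $t^\pm:=\max\{\pm t,0\}$, and define

$$\nu_0(x):=\sum_{i=1}^N(M^ix_i^++M^{-i}x_i^-),\qquad\nu_1(x):=\sum_{i=1}^NM^i|x_i|,$$
$$\nu_2(x):=\sum_{i=1}^NM^{-i}|x_i|,\qquad\nu_3(x):=|x_1|+M\sum_{i=2}^N|x_i-x_1|.$$

**Theorem 5.1** *The two gauges $\nu_0,\nu_3$ simulate every gauge with (10). The three norms $\nu_1,\nu_2,\nu_3$ simulate every norm with (10).*

**Proof:** Both cases are treated together. Let $(T_j)$ be a contraction system for the respective set, and write $T_j=D_j+E_j$ with a diagonal matrix $D_j$. In the first case $D_j$ consists of the positive parts of the diagonal entries of $T_j$. In the second case it consists of these entries themselves. Put

$$c_j:=(D_j)_{11},\qquad d_k:=\sum_j|(D_j)_{kk}|,\qquad\eta:=1-d_1,$$
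$$E:=\sum_j\|E_j\|,\qquad\Delta:=\sum_j\|D_j-c_jI\|.$$

In the first case use (2) for $\nu_0$ at $e_k$ and at $-e_k$. In the second case use it for $\nu_1$ and for $\nu_2$ at $e_k$. Divide the two inequalities by their right sides and add them. Then $|(D_j)_{kk}|$ has the coefficient $2$, and the modulus of every entry of $E_je_k$ has a coefficient of at least $M$. Hence

$$M\sum_j\ell_1(E_je_k)\le2(1-d_k).$$

In particular $\eta\ge0$. Since $\sum_k|d_k-d_1|\le\Delta$, summation over $k$ gives

$$ME\le2(N\eta+\Delta).\tag{11}$$

Next use (2) for $\nu_3$ at $\mathbf 1$. From $\nu_3(\mathbf 1)=1$ and $\nu_3\le NM\ell_1$ one gets

$$d_1+M\Delta=\sum_j\nu_3(D_j\mathbf 1)\le1+NME,$$

that is, $\Delta\le\eta/M+NE$. Inserting this into (11) and using $M\ge4N$ yields $E\le5N\eta/M$. Therefore

$$\sum_j\|T_j-c_jI\|\le E+\Delta\le11N^2\eta/M=\eta/R.$$

In both cases $\gamma(c_jx)=|c_j|\gamma(x)$, because $c_j\ge0$ in the first case and $\gamma$ is a norm in the second. With (10) it follows that

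$$\sum_j\gamma(T_jx)\le d_1\gamma(x)+R\sum_j\|T_j-c_jI\|\,\ell_\infty(x)\le(d_1+\eta)\gamma(x)=\gamma(x).$$

Theorem 3.2 completes the proof. □

In the sense of Remark 2.2, every location problem with mixed gauges is thus a limit of problems which use one asymmetric gauge and one norm. These two depend only on $N$ and $R$, and not on the accuracy. There is an analogy in elasticity, where Milton and Cherkaev [8] approximate arbitrary elasticity tensors by composites of two extreme materials.

The numbers two and three in Theorem 5.1 cannot be lowered, even for norms arbitrarily close to the Euclidean one.

**Theorem 5.2** *Let $N\ge2$, $\varepsilon>0$ and*

$$H_1:=I,\qquad H_2:=I+\varepsilon\operatorname{diag}(1,\dots,N),\qquad H_3:=I+\varepsilon\mathbf 1\mathbf 1^\top.$$

*Neither a single gauge nor a pair of norms simulates all three norms $(x^\top H_ix)^{1/2}$.*

**Proof:** Let $\nu,\nu'$ be two norms, or let $\nu$ be a gauge and $\nu':=\overline\nu$. Let $\alpha$ be the best lower comparison factor in $\alpha\nu\le\nu'$. It is attained at some $z$ with $\nu(z)=1$ and $\nu'(z)=\alpha$. Choose $f$ with $f^\top z=1$ and $f^\top x\le\nu(x)$ for all $x$, and put $T:=zf^\top$. If $f^\top x\ge0$, then

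$$\nu(Tx)=f^\top x\le\nu(x),\qquad\nu'(Tx)=\alpha f^\top x\le\nu'(x).$$

Replacing $x$ by $-x$ either leaves the two inequalities $\nu(Tx)\le\nu(x)$ and $\nu'(Tx)\le\nu'(x)$ unchanged or exchanges them. So they hold for all $x$, and by Theorem 3.2 the matrix $T$ is a contraction for every simulated gauge.

With respect to $(x^\top H_ix)^{1/2}$, the operator norm of $T$ is $(z^\top H_iz)^{1/2}(f^\top H_i^{-1}f)^{1/2}$. If this is at most $1=f^\top z$, then equality holds in the Cauchy–Schwarz inequality, and $H_iz$ is parallel to $f$. If all three norms were simulated, $z$ would therefore be a common eigenvector of $H_2$ and $H_3$. But the eigenvectors of $H_2$ are the multiples of the $e_k$, and for $N\ge2$ none of them is an eigenvector of $H_3$. □
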